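# The Critical Benefit for User Engagement on Grid Networks: A Sharp Threshold for Stochastic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network participation game of Luqman and Jaleel, a participant earns a benefit $\alpha$ when at least $k$ neighbors also participate, and players revise their actions by Log-Linear Learning (LLL). For $k=2$ on the $m\times m$ grid, they gave a sufficient condition for the empty profile to be stochastically stable, at benefits of order $m^{-2}$, and one for the full profile, at benefits of order one. They asked whether other equilibria can be stable in between. We determine how far these results can be improved, keeping $k=2$ throughout. For every $m\ge3$, no other profile is ever stochastically stable, and a single critical benefit $\alpha_c(m)$ separates the two outcomes. We prove that $\alpha_c(m)>(4m)^{-2/3}$ for all $m\ge 3$ and that $\alpha_c(m)<(4m)^{-2/3}+1/m$ for $m\ge128$. The Radius-CoRadius criterion misses this value by polynomial factors on both sides, even with Ellison's modified coradius. On large grids of any fixed dimension $d\ge2$ with $n$ players, we locate the transition at $n^{-(d-1)/(d+1)}$ up to constant factors.

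## I. Introduction

How much must a cooperative activity be worth to its users if the whole network is to stay engaged? Threshold models describe the equilibria of such activities through the cores of the network ([2], [3]), but there are usually many equilibria. Luqman and Jaleel [1] select among them by letting boundedly rational users follow Log-Linear Learning [4] and asking which profiles keep positive probability as the noise vanishes.

For the participation threshold $k=2$, they treat line, ring, wheel and grid networks with the Radius-CoRadius criterion of [6]. On the $m\times m$ grid, the benefit at which they guarantee no participation is of order $m^{-2}$, while the benefit at which they guarantee full participation is of order one. They ask whether any of the many partial equilibria can be stochastically stable in the gap. Their simulations on a $5\times5$ grid suggest not.

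Our first contribution settles this question for $k=2$ and every $m\ge3$. There is a number $\alpha_c(m)$ below which only the empty profile is stochastically stable and above which only the full profile is. At $\alpha_c(m)$, exactly these two are stable. Our second contribution is the value

$$\alpha_c(m)=(4m)^{-2/3}+O(1/m).$$

Thus the benefit needed for full participation tends to zero as the grid grows, and no sufficient condition for it can go below $(4m)^{-2/3}$. We also show that the method of [1] cannot reach this value, and we find the order of the transition in every fixed dimension.

The exponent comes from a competition between two different mechanisms. A participating square of side $a$ gains a row at resistance $1/4$ and loses one at resistance about $\alpha a/2$. Squares wider than about $1/(2\alpha)$ therefore tend to grow, and building one has an effective cost of about $1/(8\alpha)$. To destroy full participation, it is enough to cut the grid into strips narrower than this critical width, since such strips tend to disappear. This takes about $2\alpha m$ cuts of resistance $\alpha m$ each. The two costs agree when $16\alpha^3m^2=1$. Most of our work goes into showing that no other route is substantially cheaper in either direction.

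Several of our tools come from earlier work. We use resistance trees ([5], [14]) and Ellison's idea of discounting a transition by the radius of the state it leaves [7], which he applied to growth on lattices. Equilibrium selection under local interaction with state-dependent noise is studied in [8]. Critical rectangles are familiar from the reversible Ising dynamics [11]. The description of closed sets by boxes and the perimeter argument come from bootstrap percolation ([9], [10]). Bootstrap percolation with recovery is studied in [12] and [13], and the latter uses the fact that a large box refills after a limited number of deletions. Those two papers concern spreading from a random initial set, without spontaneous entry. To our knowledge, the conditions in [1] are the only earlier bounds for the present problem.

Section II defines the game and the resistance calculus. Section III proves general estimates for grids. Section IV treats the two-dimensional grid, and Section V treats higher dimensions. Section VI concludes.

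## II. Setup

Let $d\ge2$ and $m\ge3$. The players are the $n=m^d$ points of $\mathcal V=\{1,\dots,m\}^d$. The neighborhood $\mathcal N_i$ consists of the players at $\ell_1$-distance one from $i$, so $d\le|\mathcal N_i|\le2d$. We identify an action profile with its set $S$ of participants. The profiles $\sigma^{(0)}$ and $\sigma^{(n)}$ of [1] are then $\emptyset$ and $\mathcal V$.

A player who stays out receives zero. With $k=2$, participating pays

$$u_i(S)=\begin{cases}\alpha, & |\mathcal N_i\cap S|\ge2,\\ (|\mathcal N_i\cap S|-2)/|\mathcal N_i|, & |\mathcal N_i\cap S|\le1,\end{cases}$$

where $\alpha>0$. Under LLL with noise $T>0$, a uniformly chosen player $i$ revises at each step and participates with probability $1/(1+e^{-u_i(S)/T})$. Let $\mu_T$ be the stationary distribution. A profile $S$ is *stochastically stable* if $\lim_{T\to0}\mu_T(S)>0$, with the grid and $\alpha$ fixed.

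Each transition has probability of order $e^{-R/T}$, where $R$ is its resistance:

- A *noisy entry*, by a player with $j\le1$ participating neighbors, has resistance $(2-j)/|\mathcal N_i|$.
- A *noisy exit*, by a player with at least two participating neighbors, has resistance $\alpha$.
- Every other change of action has resistance zero.

The resistance of a path is the sum over its steps.

A set is *closed* if no outside player has two neighbors in it. It is *supported* if each of its members has at least two neighbors in it. The set $\mathrm{NE}$ of pure Nash equilibria consists of the sets that are both closed and supported. From any profile, we reach an equilibrium at zero resistance by first letting players exit as best responses and then letting players enter as best responses. We call this *relaxing*. Relaxing a supported set gives its *closure*, the smallest closed set containing it.

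For distinct equilibria, let $\rho(x,y)$ be the least resistance of a path from $x$ to $y$. The *radius* of $x$ is $Rd(x)=\min_{y\ne x}\rho(x,y)$. Let $\gamma(x)$ be the least total $\rho$-weight of a spanning tree on $\mathrm{NE}$ directed toward $x$, and put $W=\gamma-\min\gamma\ge0$. The equilibria are the recurrent classes of the noiseless chain. Young's theorem [5, Thm. 4] therefore states that *the stochastically stable profiles are exactly the equilibria with $W=0$*.

For a nonempty proper subset $\mathcal B$ of $\mathrm{NE}$, define

$$\mathrm{out}(\mathcal B)=\min_{x\in\mathcal B,\,y\notin\mathcal B}\,[W(x)+\rho(x,y)],\qquad \mathrm{in}(\mathcal B)=\mathrm{out}(\mathrm{NE}\setminus\mathcal B).$$

We will repeatedly use the following standard balance identity.

**Lemma 1.** $\mathrm{in}(\mathcal B)=\mathrm{out}(\mathcal B)$.

*Proof.* Consider the chain on $\mathrm{NE}$ that moves from $x$ to $y\ne x$ with probability $\epsilon^{\rho(x,y)}/|\mathrm{NE}|$. By the Markov chain tree theorem [14, Ch. 6], its stationary probabilities are $\Theta(\epsilon^{W(x)})$ as $\epsilon\to0$. The stationary flows into and out of $\mathcal B$ are equal, so their exponents are equal. ∎

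Write $F(x)=W(x)+Rd(x)$. Taking $\mathcal B=\{y\}$ gives, for $x\ne y$,

$$F(y)\le W(x)+\rho(x,y)=F(x)+\rho(x,y)-Rd(x).\tag{1}$$

Finally, $u_i(S)$ is nondecreasing in $S$. Suppose that two parameter pairs $(\alpha,T)$ and $(\alpha',T')$ satisfy $u_i(S)/T\le u_i'(S)/T'$ for all $i$ and $S$. If both chains use the same revising player and the same uniform random number, then the inclusion $S\subseteq S'$ is preserved. We call this the *monotone coupling*.

## III. Network Participation Game on Grids

### A. Equilibria and Elementary Paths

A *box* is a product of integer intervals, and its side lengths count players. A *face* of a box is an extreme layer in one coordinate direction. The closure of two boxes at distance at most two is the smallest box containing both. Consequently, the closed sets are exactly the unions of boxes at pairwise distance at least three ([9], [10]). We call these the boxes of the closed set. Every connected subset of a closed set lies in one of its boxes.

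**Proposition 1.**

1. A path that starts at a subset of a closed set $Y$ and ends at a profile not contained in $Y$ includes a noisy entry by a player outside $Y$.
2. Let $D$ be the set of players who make a noisy exit along a path from $x$ to $y$. The path has resistance at least $\alpha|D|$, and every supported subset of $x\setminus D$ is contained in $y$.
3. If each player of $Z$ has at most one neighbor in $S\setminus Z$, there is a path from $S$ to $S\setminus Z$ of resistance at most $\alpha\lfloor|Z|/2\rfloor$.

*Proof.* For 1), the first player outside $Y$ to enter has at most one participating neighbor. For 2), the first member of a supported subset to exit still has two participating neighbors, and so belongs to $D$. For 3), color the grid as a chessboard and let the participants in the smaller color class of $Z$ exit. Each remaining participant in $Z$ then has at most one participating neighbor and exits at zero resistance. ∎

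We use part 3) in two ways. *Peeling* removes a face $Z$ of a box of a closed set $Y\supseteq S$; the set $Y\setminus Z$ is again closed. *Cutting* removes all players whose value in a given coordinate lies in $\{j,j+1\}$, at resistance at most $\alpha m^{d-1}$.

### B. The Barrier to Participation

For a box $B$ with sides $a_1,\dots,a_d$, put $\phi(B)=2+\sum_j(a_j-1)$. For $d=2$, this is the half-perimeter $a_1+a_2$. Let $\Phi(S)$ be the least sum of $\phi$ over a family of boxes covering $S$.

Merging two boxes at distance at most two does not increase this sum, so an optimal cover can be taken closed. It follows that $\Phi\le\Phi(\mathcal V)=2+d(m-1)$, and that $\Phi\ge4$ on nonempty equilibria.

An exit does not increase $\Phi$. Neither does an entry with two participating neighbors, because the entrant already lies in the closed cover. An entry with one participating neighbor increases $\Phi$ by at most one, since we can extend a box by a layer. An entry with none increases it by at most two. With $\delta=1/(2d)$, we obtain

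$$\rho(x,y)\ge\delta\,(\Phi(y)-\Phi(x)).\tag{2}$$

Let $f(p)=\lfloor p/4\rfloor$ if $d=2$, and $f(p)=p^{d-1}$ if $d\ge3$. Given an equilibrium $x$ with $\Phi(x)=p>0$, peel a smallest face of a box in an optimal closed cover and relax. This produces an equilibrium $y$ with

$$\Phi(y)<p,\qquad \rho(x,y)\le\alpha f(p).\tag{3}$$

Define $h(p)=\sum_{q=1}^p(\delta-\alpha f(q))$.

**Proposition 2.** Every equilibrium satisfies $W(x)\ge W(\emptyset)+h(\Phi(x))$. Moreover, for $1\le p\le\Phi(\mathcal V)$,

$$\mathrm{out}(\{\Phi<p\})\ge W(\emptyset)+h(p-1)+\delta.\tag{4}$$

*Proof.* We use induction on $p$. Assume the first inequality for all equilibria with $\Phi<p$, which is trivial for $p=1$. If $\Phi(x)=q<p\le\Phi(y)$, then (2) gives

$$W(x)+\rho(x,y)\ge W(\emptyset)+h(q)+(p-q)\delta\ge W(\emptyset)+h(p-1)+\delta,$$

because the increments of $h$ are at most $\delta$. This proves (4).

Now let $\Phi(x)=p$. By (3), $W(x)+\alpha f(p)\ge\mathrm{in}(\{\Phi<p\})$. Lemma 1 and (4) then give $W(x)\ge W(\emptyset)+h(p)$. ∎

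### C. The Barrier to Collapse

The next proposition works in the opposite direction. In both of its applications, $\Psi$ will count fully participating cubes of a fixed size.

**Proposition 3.** Let $\Psi:\mathrm{NE}\to\{0,\dots,M\}$ satisfy $\Psi(\emptyset)=0$ and $\Psi(\mathcal V)=M\ge1$. Suppose that $g,\kappa>0$ have the following properties.

1. If $\Psi(y)<\Psi(x)$, then $\rho(x,y)\ge g+\kappa(\Psi(x)-\Psi(y))$.
2. If $0<\Psi(x)<M$, then some $y$ has $\Psi(y)>\Psi(x)$ and $\rho(x,y)\le g$.

Then $W(x)\ge\kappa(M-\Psi(x))$ whenever $\Psi(x)>0$, and $\mathrm{out}(\{\Psi=0\})\ge g+\kappa M$.

*Proof.* The bound on $W$ is trivial at level $M$. Let $0\le j<M$, and assume the bound at all levels above $j$. By property 1) and Lemma 1,

$$\mathrm{out}(\{\Psi\le j\})=\mathrm{in}(\{\Psi\le j\})\ge g+\kappa(M-j).$$

If $\Psi(x)=j>0$, property 2) shows that the left side is at most $W(x)+g$. This completes the induction, and the case $j=0$ is the last assertion. ∎

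## IV. Stochastic Stability Analysis of the Two-Dimensional Grid

In this section $d=2$. The equilibria are the unions of rectangles at pairwise distance at least three whose sides are all at least two. Let $\mathcal I=\{2,\dots,m-1\}^2$ be the set of interior players. A *cell* is a $2\times2$ square of players, so an $a\times b$ rectangle has an $(a-1)\times(b-1)$ array of cells.

### A. The Radius of an Equilibrium

For a nonempty equilibrium $x$, let $s(x)$ be the shortest side of any of its rectangles. Put $g(x)=1/4$ if $\mathcal I\not\subseteq x$, put $g(x)=1/3$ if $\mathcal I\subseteq x\ne\mathcal V$, and put $g(\mathcal V)=\infty$.

**Proposition 4.** Every nonempty equilibrium has

$$Rd(x)=\min\{g(x),\ \alpha\lfloor s(x)/2\rfloor\}.$$

Moreover, $Rd(\emptyset)\ge1$, with equality if $m\ge4$.

*Proof.* We first describe two moves. A *shrinking move* peels a side of length $s(x)$ and relaxes. It reaches a strictly smaller equilibrium at resistance at most $\alpha\lfloor s(x)/2\rfloor$.

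A *growing move* lets a player adjacent to $x$ enter and then takes the closure. The adjacent rectangle gains a whole line, so the result is a strictly larger equilibrium. Each of its rectangles contains a rectangle of $x$. If $\mathcal I\not\subseteq x$, the entrant can be chosen in $\mathcal I$, because $\mathcal I$ is connected and meets every cell. If $\mathcal I\subseteq x\ne\mathcal V$, then $x$ is one rectangle, and any missing side of the grid can be added by a player of degree three. In both cases the move has resistance $g(x)$.

For the lower bound, consider a path from $x$ to an equilibrium $y\ne x$. If $y\not\subseteq x$, its resistance is at least $g(x)$ by Proposition 1(1). Otherwise some rectangle $R$ of $x$ is not contained in $y$. Call a cell of $R$ *good* if it is contained in $y$, and *bad* otherwise. A row and a column of good cells would lie in one rectangle of $y$, which would then contain $R$. Hence

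$$\text{every row of cells of }R\text{ has a bad cell, or every column does.}\tag{5}$$

By Proposition 1(2), each bad cell meets the set $D$ of players who make noisy exits. A player belongs to cells in at most two rows and at most two columns. Thus $|D|\ge\lceil(s(x)-1)/2\rceil=\lfloor s(x)/2\rfloor$.

Finally, (2) gives $Rd(\emptyset)\ge1$. If $m\ge4$, an interior cell can be filled at resistance $\frac12+\frac14+\frac14+0=1$. ∎

Call a nonempty equilibrium *fragile* if $\alpha\lfloor s(x)/2\rfloor\le1/4$, and *robust* otherwise. By (1) and Proposition 4, a shrinking move from a fragile equilibrium does not increase $F$.

### B. Only Two Profiles Can Be Stable

**Theorem IV.1.** For $k=2$ and every $m\ge3$, there is a number $\alpha_c(m)\ge1/(m-1)$ such that the set of stochastically stable profiles on the $m\times m$ grid is

$$\{\emptyset\}\ \text{ if }\alpha<\alpha_c(m),\qquad\{\emptyset,\mathcal V\}\ \text{ if }\alpha=\alpha_c(m),\qquad\{\mathcal V\}\ \text{ if }\alpha>\alpha_c(m).$$

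*Proof.* *Step 1: small benefits.* Let $\alpha<1/(m-1)$. Since $\sum_{q=1}^{2m}\lfloor q/4\rfloor=m(m-1)/2$, we have

$$h(2m)=\tfrac m2\,(1-\alpha(m-1))>0.$$

The increments of $h$ are nonincreasing and $h(0)=0$, so $h(p)>0$ for $1\le p\le2m$. By Proposition 2, only $\emptyset$ is stable.

*Step 2: partial equilibria.* Let $\alpha\ge1/(m-1)$, and let $x\ne\emptyset,\mathcal V$ be an equilibrium. Then $F(x)\le W(x)+1/3$. Starting from $x$, apply shrinking moves as long as the current equilibrium is fragile. If we reach $\emptyset$, then $W(\emptyset)+1\le F(x)$, so $W(x)>0$.

Otherwise we reach a robust equilibrium, and we apply growing moves until we reach $\mathcal V$. These moves preserve robustness. While the current equilibrium does not contain $\mathcal I$, its radius is $1/4$, so $F$ does not increase.

Once it contains $\mathcal I$, it is a rectangle with shortest side $s\ge\max\{2,m-2\}$. Since $\alpha\ge1/(m-1)$, we have $\alpha\lfloor s/2\rfloor\ge1/3$ unless $m=5$ and $s=3$. Outside this case the radius is $1/3$, and again $F$ does not increase. In the exceptional case the radius exceeds $1/4$, so a move increases $F$ by less than $1/12$. If we always lengthen a shortest side, there are at most two such moves.

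In all cases $F(\mathcal V)<F(x)+1/6\le W(x)+1/2$. Since $Rd(\mathcal V)=\alpha\lfloor m/2\rfloor\ge1/2$, we get $W(x)>W(\mathcal V)\ge0$.

*Step 3: a single crossing.* We show that $\mathcal V$ cannot be stable at $\alpha$ while $\emptyset$ is stable at $\lambda\alpha$ with $\lambda>1$.

Let $H_\uparrow(\alpha,T)$ be the expected time to reach $\mathcal V$ from $\emptyset$, and let $H_\downarrow(\alpha,T)$ be the expected time to return. In a round trip, $\emptyset$ is visited only on the first leg and $\mathcal V$ only on the second. The renewal-reward theorem therefore gives

$$\mu_T(\emptyset)\le H_\uparrow/H_\downarrow,\qquad\mu_T(\mathcal V)\le H_\downarrow/H_\uparrow.$$

If both stability assumptions held, there would be a constant $C$ such that, for all small $T$,

$$H_\downarrow(\alpha,T/\lambda)\le H_\downarrow(\lambda\alpha,T)\le C H_\uparrow(\lambda\alpha,T)\le C H_\uparrow(\alpha,T)\le C^2H_\downarrow(\alpha,T).$$

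The first and third inequalities follow from the monotone coupling. For the first, passing from $(\alpha,T/\lambda)$ to $(\lambda\alpha,T)$ leaves the positive values of $u_i/T$ unchanged and raises the negative ones.

Iterating gives $H_\downarrow(\alpha,T_0\lambda^{-j})=O(C^{2j})$ for a fixed small $T_0$. This is impossible, because the mean time to leave $\mathcal V$ already gives $H_\downarrow(\alpha,T)\ge e^{\alpha/T}$.

*Step 4: conclusion.* Let $A_0$ and $A_1$ be the sets of benefits at which $\emptyset$ and $\mathcal V$, respectively, are stable. By Steps 1 and 2, they cover $(0,\infty)$. They are relatively closed, since $W$ is continuous in $\alpha$. Step 3 gives $\sup A_0\le\inf A_1$.

Step 1 shows that $A_0$ contains $(0,1/(m-1))$. Also, (1) gives $W(\mathcal V)+\alpha\le W(\emptyset)+\rho(\emptyset,\mathcal V)\le W(\emptyset)+n$, so $A_0$ is bounded. Hence $A_0=(0,\alpha_c]$ and $A_1=[\alpha_c,\infty)$ for some $\alpha_c\ge1/(m-1)$. ∎

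For the $5\times5$ grid simulated in [1], the theorem gives $\alpha_c\ge1/4$. This agrees with the absence of participation reported there at $\alpha=0.125$ and $\alpha=0.225$.

### C. The Critical Benefit

To bound the cost of collapse from below, we must control every pattern of noisy exits, including branching cuts and cuts made in several stages. The next lemma does this. Its leading coefficient is asymptotically the one attained by a long straight cut. Its negative term will absorb the discount in (1).

**Lemma 2.** Let $r\ge1$ and $K=2r+2$. Let $R$ be a rectangle, $y$ an equilibrium, and $D\subseteq R$ a set that meets every cell of $R$ not contained in $y$. If exactly $\Delta\ge1$ of the $K\times K$ squares in $R$ are not contained in $y$, then

$$\Delta\le(2r+4)|D|-2r^2.$$

*Proof.* Define good and bad cells of $R$ as in Proposition 4. There are at most $4|D|$ bad cells. A *border pair* consists of a good cell and a bad cell of $R$ that share an edge.

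We claim that there are at most $2|D|$ border pairs. Charge each pair to a player $v\in D$ in its bad cell. The good cell lies in a rectangle $Y$ of $y$. The shared edge lies on the boundary cycle of $Y$ and determines the pair. The player $v$ is within distance one of $Y$, and the point of $Y$ nearest to $v$ is an endpoint of that edge. Since the rectangles of $y$ are at distance at least three, $v$ determines $Y$. Only two edges of the boundary cycle meet at any point, so $v$ is charged at most twice.

A $K\times K$ square is a $(2r+1)\times(2r+1)$ array of cells and is determined by its central cell. Call the square *lost* if it is not contained in $y$. Suppose that a lost square has a good center, lying in a rectangle $Y$ of $y$. One of the four straight arms of $r$ cells from the center must leave $Y$, and its first cell not contained in $Y$ is bad. So the center is one of the $r$ cells in line with a border pair, counted from the good cell of the pair away from the bad one. Each border pair thus accounts for at most $r$ lost squares.

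By (5) and symmetry, we may assume that every row of cells of $R$ has a bad cell. The top $r$ rows and the bottom $r$ rows are disjoint and contain no centers. Suppose that $j$ of these $2r$ rows are entirely bad. These rows contain at least $j(2r+1)$ bad cells that are not centers. Each of the other $2r-j$ rows contains a horizontal border pair, which accounts for no square. Counting lost squares with bad centers and with good centers separately, we obtain

$$\Delta\le\big[4|D|-j(2r+1)\big]+r\big[2|D|-(2r-j)\big]\le(2r+4)|D|-2r^2.\qquad∎$$

**Theorem IV.2.** For $k=2$, the critical benefit satisfies

$$\alpha_c(m)>(4m)^{-2/3}\quad\text{for all }m\ge3,\qquad\alpha_c(m)<(4m)^{-2/3}+\frac1m\quad\text{for all }m\ge128.$$

*Proof.* For a given $\alpha$, put

$$t=\Big\lfloor\frac1{4\alpha}\Big\rfloor,\qquad L=2t+2,\qquad\Gamma=(t+1)(1-2\alpha t).$$

A nonempty equilibrium is fragile exactly when $s(x)<L$. Direct summation gives $h(2L-1)+1/4=\Gamma$. We also have

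$$\frac1{8\alpha}<\Gamma\le\frac{(1+2\alpha)^2}{8\alpha}.\tag{6}$$

The left inequality uses $t+1>1/(4\alpha)$ and $2\alpha t\le1/2$. The right one is the arithmetic-geometric mean inequality applied to $t+1$ and $1/(2\alpha)-t$.

*Lower bound.* Let $\alpha=(4m)^{-2/3}$. By Theorem IV.1, we may assume that $\alpha\ge1/(m-1)$. Then $L\le(m-1)/2+2\le m$.

Starting from $\mathcal V$, cut out the columns whose index is congruent to $-1$ or $0$ modulo $L+1$. This takes $\lfloor(m+1)/(L+1)\rfloor\le m/L$ cuts and leaves a closed union of strips of width less than $L$. Relaxing gives an equilibrium $z_1$ inside these strips, with

$$\rho(\mathcal V,z_1)\le\alpha m^2/L<2\alpha^2m^2.$$

Every nonempty equilibrium inside the strips is fragile. Shrinking moves therefore complete a sequence $z_0=\mathcal V,z_1,\dots,z_\ell=\emptyset$. For $1\le i<\ell$, inequality (1) gives

$$W(z_i)+\rho(z_i,z_{i+1})=F(z_i)\le F(z_1)\le W(\mathcal V)+\rho(\mathcal V,z_1).$$

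Since $\Phi(\mathcal V)=2m\ge2L$, some step of the sequence enters $\{\Phi<2L\}$. Lemma 1 and (4) now yield

$$W(\emptyset)+\Gamma\le\mathrm{in}(\{\Phi<2L\})<W(\mathcal V)+2\alpha^2m^2.$$

For our choice of $\alpha$, we have $2\alpha^2m^2=1/(8\alpha)<\Gamma$. Hence $W(\mathcal V)>0$, and so $\alpha<\alpha_c(m)$.

*Upper bound.* Let $m\ge128$ and $\beta=(m/16)^{1/3}\ge2$, and take

$$\alpha=(4m)^{-2/3}+\frac1m=\frac{\beta+1}{16\beta^3}.$$

Then $\alpha\le3/(32\beta^2)\le3/128$. Put $r=t+3$ and $K=2r+2=2t+8$. Since $2\alpha t\le1/2$ and $9\alpha<1/4$,

$$\alpha(m-2t-9)\ge\beta+\tfrac14.\tag{7}$$

In particular, $K\le m-2$. Let $\Psi(x)$ count the $K\times K$ squares contained in $x\cap\mathcal I$. Its maximum is $M=(m-2t-9)^2$. We check the two properties in Proposition 3 with $g=1/4$ and $\kappa=\alpha/(2t+10)$.

Consider a path from $x$ to $y$ with $\Psi(y)<\Psi(x)$, and let $D$ be its set of players who make noisy exits. Suppose that a rectangle $R$ of $x$ loses $\Delta_R\ge1$ squares. Lemma 2 and the inequality $2r^2\ge(2r+4)(r-2)$ give

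$$\alpha|D\cap R|\ge\alpha(r-2)+\frac{\alpha\Delta_R}{2r+4}>\frac14+\kappa\Delta_R.$$

Summing over these rectangles proves property 1).

If $0<\Psi(x)<M$, then some rectangle $R$ of $x$ has $R\cap\mathcal I\ne\mathcal I$ and contains a $K\times K$ square of $\mathcal I$. An interior player adjacent to $R\cap\mathcal I$ can enter at resistance $1/4$. The closure extends $R\cap\mathcal I$ by a line, which increases $\Psi$. This proves property 2), and therefore

$$\mathrm{out}(\{\Psi=0\})>\kappa M.\tag{8}$$

For a bound in the other direction, start from $\emptyset$ and pass through nested interior rectangles of sizes $2\times2$, $2\times3$, $3\times3,\dots,K\times K$. The first step has resistance at most $1$, and each later step has resistance at most $1/4$. Before the last step, a rectangle with shorter side $a$ has radius $\min\{1/4,\alpha\lfloor a/2\rfloor\}$. The last step leaves $\{\Psi=0\}$, so repeated use of (1) gives

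$$\mathrm{out}(\{\Psi=0\})\le W(\emptyset)+1+4\sum_{j=1}^t\Big(\frac14-\alpha j\Big)=W(\emptyset)+\Gamma.\tag{9}$$

By (8) and (9), $W(\emptyset)>\kappa M-\Gamma$.

It remains to compare the two terms. From $\kappa\ge2\alpha^2/(1+20\alpha)$ and (7),

$$8\alpha(1+20\alpha)\,\kappa M\ge16\alpha\Big(\beta+\frac14\Big)^2=\Big(1+\frac1\beta\Big)\Big(1+\frac1{4\beta}\Big)^2\ge1+\frac3{2\beta}.$$

From (6) and the bounds on $\alpha$,

$$8\alpha(1+20\alpha)\,\Gamma\le(1+20\alpha)(1+2\alpha)^2\le1+27\alpha\le1+\frac{81}{64\beta}.$$

Thus $\kappa M>\Gamma$. Hence $W(\emptyset)>0$, and so $\alpha>\alpha_c(m)$. ∎

### D. Limits of the Radius-CoRadius Analysis

The criterion used in [1] certifies that $x$ is stochastically stable when $Rd(x)>CR(x)$, where $CR(x)=\max_{y\ne x}\rho(y,x)$ [6]. Ellison's stronger criterion [7] replaces $CR$ by the modified coradius

$$CR^*(x)=\max_{y\ne x}\ \min\Big[\rho(z_0,z_1)+\sum_{i=1}^{\ell-1}\big(\rho(z_i,z_{i+1})-Rd(z_i)\big)\Big].$$

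The minimum is over sequences of distinct equilibria $y=z_0,\dots,z_\ell=x$.

**Proposition 5.** Let $k=2$ and $m\ge4$.

1. The condition $Rd>CR$ can hold at $\emptyset$ only if $\alpha<4/(m-1)^2$, and at $\mathcal V$ only if $\alpha>1$.
2. The condition $Rd>CR^*$ can hold at $\emptyset$ only if $\alpha<2/(m-1)$, and at $\mathcal V$ only if $\alpha>1/(2\sqrt m)$.

*Proof.* By Proposition 4, $Rd(\emptyset)=1$ and $Rd(\mathcal V)=\alpha\lfloor m/2\rfloor$. A path from $\mathcal V$ to $\emptyset$ needs a noisy exit in each of the $(m-1)^2$ cells, so $CR(\emptyset)\ge\alpha(m-1)^2/4$. By (2), $CR(\mathcal V)\ge m/2$. This proves 1).

Every summand in the definition of $CR^*$ is nonnegative. Hence $CR^*(\emptyset)\ge Rd(\mathcal V)\ge\alpha(m-1)/2$, which gives the first claim in 2). Likewise $CR^*(\mathcal V)\ge1$, so the criterion can hold at $\mathcal V$ only if $\mathcal V$ is robust. In the notation of Theorem IV.2, this means $L\le m$.

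Consider a sequence from $\emptyset$ to $\mathcal V$. By (2) and (3), a step that raises $\Phi$ from $p$ to $p'$ contributes at least

$$\Big(\frac{p'-p}4-\alpha\Big\lfloor\frac p4\Big\rfloor\Big)_+\ge\sum_{q=p}^{p'-1}\Big(\frac14-\alpha\Big\lfloor\frac q4\Big\rfloor\Big)_+.$$

Each $q\in\{0,\dots,2L-1\}$ occurs in some such step. Therefore $CR^*(\mathcal V)\ge1/4+h(2L-1)=\Gamma>1/(8\alpha)$. The criterion thus requires $\alpha m/2>1/(8\alpha)$. ∎

Both criteria therefore miss $m^{-2/3}$ by a polynomial factor on each side. Proposition 4 also corrects the value $Rd(\mathcal V)=(m-1)\alpha$ given in [1], since peeling a boundary line costs only $\alpha\lfloor m/2\rfloor$. For large $m$, the sufficient condition for full participation stated there is still valid, by Theorem IV.2.

## V. Higher-Dimensional Grids

The same competition determines the order of the transition in every dimension.

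**Theorem V.1.** Let $k=2$ and fix $d\ge2$. There are constants $0<c<C$, depending only on $d$, such that the following statements hold on $\{1,\dots,m\}^d$ for all sufficiently large $m$.

1. If $\alpha\le c\,n^{-(d-1)/(d+1)}$, then $\emptyset$ is the only stochastically stable profile.
2. If $\alpha\ge C\,n^{-(d-1)/(d+1)}$, then $\mathcal V$ is the only stochastically stable profile.

*Proof.* By the monotone coupling, $\mu_T(\emptyset)$ is nonincreasing in $\alpha$ and $\mu_T(\mathcal V)$ is nondecreasing. It therefore suffices to take $\alpha=\theta n^{-(d-1)/(d+1)}$ with $\theta=c$ or $\theta=C$. Put $w=\alpha^{-1/(d-1)}$. For fixed $\theta$, we have $w\to\infty$ and $w/m\to0$, and

$$n/w^d=\theta^{(d+1)/(d-1)}\,w.\tag{10}$$

Implied constants below depend only on $d$.

*Part 1.* Let $p=\lfloor(\delta/(2\alpha))^{1/(d-1)}\rfloor=\Theta(w)$. Then $h(q)\ge q\delta/2$ for $q\le p$. By Proposition 2 and Lemma 1, no nonempty equilibrium with $\Phi<p$ is stable, and

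$$E:=\mathrm{in}(\{\Phi<p\})\ge p\delta/2.$$

Let $Y_0$ be the set of players none of whose first $d-1$ coordinates is congruent to $-1$ or $0$ modulo $p+2$. This set is closed. By cutting and relaxing, any equilibrium can be moved inside $Y_0$ at resistance at most $G=d\alpha n/p$.

Peeling faces perpendicular to the last axis gives closed sets $Y_0\supset Y_1\supset\dots\supset Y_\ell=\emptyset$. Each face has at most $p^{d-1}$ players, so each peeling has resistance at most $\delta$. Let $\mathcal B_i$ be the set of equilibria contained in $Y_i$ with $\Phi\ge p$.

We prove by downward induction on $i$ that $W\ge E-\delta$ on $\mathcal B_i$. The set $\mathcal B_\ell$ is empty. Assuming the bound on $\mathcal B_i$, we claim that equilibria $x$ and $y$ satisfy

$$W(x)+\rho(x,y)\ge E\quad\text{whenever }\Phi(x)\ge p,\ x\not\subseteq Y_i,\ y\subseteq Y_i.\tag{11}$$

If $\Phi(y)<p$, this follows from the definition of $E$. Otherwise $y\in\mathcal B_i$, and the left side is at least $\mathrm{in}(\mathcal B_i)=\mathrm{out}(\mathcal B_i)$. A transition out of $\mathcal B_i$ either enters $\{\Phi<p\}$ or leaves $Y_i$, and leaving $Y_i$ has resistance at least $\delta$. Thus $\mathrm{out}(\mathcal B_i)\ge E$, which proves (11). Applying (11) to one peeling followed by relaxing extends the bound to $\mathcal B_{i-1}$.

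Finally, (11) with $i=0$ shows that every equilibrium with $\Phi\ge p$ has $W\ge E-\max\{\delta,G\}$. Here $E=\Omega(w)$ and $G=O(n/w^d)$. By (10), this lower bound is positive when $c$ is small and $m$ is large.

*Part 2.* Let $b=\lceil(2/\alpha)^{1/(d-1)}\rceil$ and $K=2b=\Theta(w)$. Let $\Psi(x)$ count the cubes of side $K$ contained in $x$. Its maximum $M=(m-K+1)^d$ is attained only at $\mathcal V$.

Consider a path from $x$ to $y$, and let $D$ be its set of players who make noisy exits. We claim that a cube $Q\subseteq x$ of side $K$ that is not contained in $y$ satisfies $|D\cap Q|\ge b^{d-1}/d$.

Partition $Q$ into $b^d$ blocks of side two. Each block is supported, so a block that misses $D$ lies in $y$. The $d$ axis-parallel lines of blocks through a given block contain at most $db$ blocks. If $|D\cap Q|<b^{d-1}/d$, there is therefore a block all of whose $d$ lines miss $D$. Their union is connected and lies in one box of $y$. That box contains $Q$, a contradiction.

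Suppose that $\Delta=\Psi(x)-\Psi(y)>0$. The claim gives $\alpha|D|\ge2/d$. Since each player lies in at most $K^d$ cubes, it also gives $\alpha|D|\ge2\Delta/(dK^d)$. Averaging these bounds proves property 1) of Proposition 3 with $g=1/d$ and $\kappa=1/(dK^d)$. Property 2) holds because a box other than $\mathcal V$ that contains a cube of side $K$ can be extended by a layer with one entry, of resistance at most $1/d$.

Proposition 3 now shows that $W(x)>0$ whenever $0<\Psi(x)<M$, and that $\mathrm{out}(\{\Psi=0\})\ge\kappa M$.

If $\Psi(x)=0$, fix a cube $Q$ of side $K$ and let the players on its $d$ edges through one corner enter. This has resistance at most $dK\cdot(2/d)=2K$. Best responses then lead to the closure of $x\cup Q$, which is an equilibrium with $\Psi>0$. Hence $W(x)\ge\kappa M-2K$. Here $\kappa M=\Omega(n/w^d)$ and $K=O(w)$. By (10), this lower bound is positive when $C$ and $m$ are large. ∎

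## VI. Conclusions

We studied the network participation game with $k=2$ on grids, in the limit of vanishing noise.

- On every $m\times m$ grid with $m\ge3$, the stochastically stable outcome switches from no participation to full participation at a single benefit. No partial equilibrium is ever stable, which answers the question raised in [1].
- The critical benefit is $(4m)^{-2/3}+O(1/m)$. It balances the cost of building one growing square against the cost of cutting the grid into shrinking strips.
- The Radius-CoRadius criterion misses this value by polynomial factors, with either the ordinary or the modified coradius.
- On large grids of fixed dimension $d$, the transition occurs at benefits of order $n^{-(d-1)/(d+1)}$.

For $d\ge3$, we have not determined the leading constant or excluded stable partial equilibria between the two bounds. Thresholds $k\ge3$, and noise levels that stay fixed as the grid grows, also remain open.
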